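# Exceedances of extreme geometric quantiles characterize nondegenerate multivariate regular variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the real line, a continuous random variable leaves its central quantile interval of order $\lambda$ with probability $1-\lambda$, whatever its tail. We show that for geometric quantiles in dimension $d\ge2$, an asymptotic and directional version of this property forces regular variation. Let $X$ be a random vector which is not concentrated on a line; no density or moment is assumed. Consider the probability that $X$ leaves its geometric quantile region of order $\lambda$, split by direction and divided by $1-\lambda$. It converges to a nondegenerate measure $m$, meaning one not carried by two antipodal points, if and only if $X$ is regularly varying with index $\alpha\in[0,2)$ and a nondegenerate spectral measure. A Perron eigenvalue problem on $L^2(m)$ then gives the spectral measure, and gives $\alpha$ up to the exchange of $\alpha$ and $1-\alpha$. A companion equivalence covers $\alpha\ge2$. As an application, we estimate the extrapolation index $\min(2,\alpha)$ from geometric ranks alone, consistently for all $\alpha\ge1/2$ and nondegenerate spectral measures.

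**AMS Subject Classifications:** 62G32, 62H05, 60G70, 40E05.

**Keywords:** Geometric quantile, geometric rank, multivariate regular variation, Mercerian theorem, tail index.

## 1 Introduction

Let $X$ be a random vector in $\mathbb R^d$, $d\ge2$. We assume throughout that its distribution is not concentrated on a straight line. Chaudhuri (1996) defined the geometric quantile $q(v)$, for $\|v\|<1$, as the minimizer of $q\mapsto\mathbb E(\|X-q\|-\|X\|)-\langle v,q\rangle$. Put $s(z)=z/\|z\|$ and $s(0)=0$. The *geometric rank* and the *spatial depth* (Vardi and Zhang, 2000) are
$$F(x)=\mathbb E\,s(x-X),\qquad D(x)=1-\|F(x)\|.$$
If $X$ has no atoms, $F$ is a homeomorphism onto the open unit ball with inverse $q$ (Koltchinskii, 1997; see also Hallin and Konen, 2024). The iso-quantile contour of order $\lambda$ then encloses the region
$$\mathcal R_\lambda=\{x:\|F(x)\|<\lambda\}.$$
We keep this definition of $\mathcal R_\lambda$ when there are atoms.

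Earlier work on the limit $\lambda\uparrow1$ describes the size and shape of these regions. Under a finite variance, Girard and Stupfler (2017) showed that $\|q(\lambda u)\|$ is of order $(1-\lambda)^{-1/2}$ regardless of the tail. For a regularly varying density with tail index $\alpha$, Girard and Stupfler (2015) found the exponent $1/\min(2,\alpha)$. They proposed an extrapolation in the manner of Weissman (1978), and left the estimation of this exponent open. Paindaveine and Virta (2021) weakened the assumptions under which extreme quantiles diverge. Singha *et al.* (2023, 2026) obtained sample versions, higher-order expansions and moment-free growth bounds.

To use $\mathcal R_\lambda$ as a risk region, as Cai *et al.* (2011) do with density level sets, one needs to know how often $X$ leaves it, and in which directions. Hallin and Konen (2024) stress that the content of $\mathcal R_\lambda$ need not be $\lambda$. They relabel the regions for that reason, and note that the law of the direction of $F(X)$ had not been studied.

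We compute these exceedance probabilities under regular variation and, more importantly, prove the converse. If they are asymptotically proportional to $1-\lambda$, direction by direction and with a nondegenerate limit, then $X$ is regularly varying with index $\alpha<2$. Nothing is assumed about the size or shape of the regions. The heavy-tailed framework of Girard and Stupfler (2015), in its version for measures and with $\alpha=0$ allowed, is thus *necessary* for this behavior. A second equivalence covers $\alpha\ge2$. There the exceedance probabilities reveal the tail index, which the growth rate of the quantiles does not.

A theorem deducing regular variation from a comparison between a function and its own transform is called Mercerian. The closest earlier results we know of are those of Drasin and Shea (1976) and Jordan (1974) for scalar Mellin convolutions; see Chapter 5 in Bingham *et al.* (1987). Here the transform has an angular variable and the spectral measure is unknown. We pass to scaling limits, which solve an equation of the type studied by Choquet and Deny (1960), and classify them with a maximum principle. The resulting spectral equation for $\alpha$ is reminiscent of that of Kesten (1973) for random difference equations.

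Section 2 contains the results and Section 3 some explicit examples. All proofs are in Section 4.

## 2 Main results

Let $S$ be the unit sphere of $\mathbb R^d$. A finite measure on $S$ is *nondegenerate* if it is not concentrated on any set $\{e,-e\}$; in particular it is not zero. Convergence of measures is always weak convergence.

Put $V(r)=\mathbb P(\|X\|>r)$. For $\alpha\ge0$ and a probability measure $\sigma$ on $S$, we write $X\in RV(\alpha,\sigma)$ if $V$ is positive and regularly varying with index $-\alpha$, and
$$\mathbb P(s(X)\in\cdot\mid\|X\|>r)\to\sigma\quad\text{as }r\to\infty.$$
Our object of study is the *exceedance measure* at level $p=1-\lambda\in(0,1)$:
$$\mu_p(B)=\mathbb P\big(X\notin\mathcal R_{1-p},\ s(F(X))\in B\big),\qquad B\subset S.$$
Its total mass is $|\mu_p|=\mathbb P(D(X)\le p)$. It depends only on the law of the rank $F(X)$ near $S$. By Lemmas 3 and 4 below, Theorems 1 and 2 are unchanged if $s(F(X))$ is replaced by $s(X)$.

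For $\alpha\in[0,2)$, $u,w\in S$ and $c=\langle u,w\rangle$, define
$$K_\alpha(u,w)=(1-c^2)\int_0^\infty\frac{z^{1-\alpha}\,dz}{(1-2cz+z^2)^{3/2}}\quad\text{if }u\ne w,\qquad K_\alpha(u,u)=2.$$
For a finite measure $m$ on $S$, write $K_\alpha m(u)=\int K_\alpha(u,w)m(dw)$. Let $\rho_\alpha(m)$ be the norm of the operator $f\mapsto K_\alpha(fm)$ on $L^2(m)$, with $\rho_\alpha(0)=0$. In this notation, Theorem 1(ii) of Girard and Stupfler (2015) states that $(1-\lambda)/V(\|q(\lambda u)\|)\to K_\alpha\sigma(u)$, under their density condition and for $0<\alpha<2$.

**Theorem 1.** *The following statements are equivalent.*

*(i) As $p\downarrow0$, $\mu_p/p$ converges to a nondegenerate finite measure $m$.*

*(ii) $X\in RV(\alpha,\sigma)$ for some $\alpha\in[0,2)$ and some nondegenerate $\sigma$.*

*In this case,*
$$m(du)=\frac{\sigma(du)}{K_\alpha\sigma(u)},\qquad\rho_\alpha(m)=1,\qquad\sigma=Jm,\tag{1}$$
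*where $J$ is the unique continuous solution of $J=K_\alpha(Jm)$ with $\int J\,dm=1$.*

The implication (i)⇒(ii) is the main part. It fails without nondegeneracy, see Section 3. The next result lists the possible limits and says what they determine.

**Corollary 1.** *A nondegenerate finite measure $m$ is the limit in Theorem 1(i) for some $X$ if and only if $\rho_{1/2}(m)\le1$. In this case $m$ determines $\sigma$, and the equation $\rho_a(m)=1$ has exactly one root $a$ in $[1/2,2)$. If $a>1$, then $\alpha=a$. If $a\le1$, then $\alpha\in\{a,1-a\}$ and both values occur.*

We turn to lighter tails. For a positive semidefinite matrix $\Sigma$, let
$$A_\Sigma(u)=\tfrac12(\operatorname{tr}\Sigma-u'\Sigma u).$$

**Theorem 2.** *The following statements are equivalent.*

*(i) The function $p\mapsto|\mu_p|$ is positive and regularly varying at $0$, with index $\beta$ say. Moreover, as $p\downarrow0$, $|\mu_p|=o(p)$ and $\mu_p/|\mu_p|$ converges to a nondegenerate measure $m$.*

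*(ii) $X\in RV(\alpha,\sigma)$ for some $\alpha\ge2$ and some nondegenerate $\sigma$.*

*In this case $\alpha=2\beta$, and $\sigma$ is proportional to $A_\Sigma^\beta\,m$. Here $\Sigma$ is the covariance matrix of $X$ if $\mathbb E\|X\|^2<\infty$, and $\Sigma=\int ww'\sigma(dw)$ otherwise.*

The two theorems combine into a single statement.

**Corollary 2.** *Let $Y=F(X)/(1-\|F(X)\|)$. Then $X$ is regularly varying with a nondegenerate spectral measure if and only if the same holds for $Y$ and $t\,\mathbb P(\|Y\|>t)$ has a finite limit as $t\to\infty$. If $X$ has index $\alpha$, then $Y$ has index $\max(1,\alpha/2)$.*

The magnitude of extreme geometric quantiles therefore reflects $\min(2,\alpha)$, while their exceedance probabilities reflect $\max(1,\alpha/2)$. The product of these two indices is $\alpha$. Componentwise ranks, in contrast, retain no information on the tail index.

Finally, (1) suggests a way to estimate the index needed for extrapolation. Let $X_1,\dots,X_n$ be independent copies of $X$, and let $F_n$ and $D_n$ be the rank and depth functions of the empirical measure. We need to control the relative error of $D_n$ far in the tail.

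**Proposition 1.** *There is an absolute constant $C$ with the following property. For every dimension, every distribution and all $1\le k\le n$, there is a random variable $\Xi_k$ with $\mathbb E\,\Xi_k\le C/\sqrt k$ such that*
$$|D_n(x)-D(x)|\le\Xi_k\,\big(k/n+D(x)\big)\quad\text{for all }x\in\mathbb R^d.$$
*Moreover, $\sup_x\|F_n(x)-F(x)\|\le3\,\Xi_n$.*

Dimension-free uniform consistency of $F_n$ and $D_n$ is studied by Gnettner *et al.* (2026). What matters here is the weight $k/n+D(x)$.

Let $I=\{i:\|F_n(X_i)\|\ge1-k/n\}$, $\widehat u_i=s(F_n(X_i))$ and
$$\widehat m_n=\frac1k\sum_{i\in I}\delta_{\widehat u_i},\qquad\widehat a_n=\inf\{a\in[1/2,2):\rho_a(\widehat m_n)\ge1\},$$
with $\inf\emptyset=2$. Here $\rho_a(\widehat m_n)$ is the largest eigenvalue of the matrix $\big(K_a(\widehat u_i,\widehat u_j)/k\big)_{i,j\in I}$. When $\widehat a_n<2$, take a nonnegative leading eigenvector of this matrix at $a=\widehat a_n$, with entries summing to one. Let $\widehat\sigma_n$ put these weights on the points $\widehat u_i$.

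**Theorem 3.** *Let $k=k_n\to\infty$ with $k/n\to0$.*

*(i) Under the conditions of Theorem 1, $\widehat a_n\to\max(\alpha,1-\alpha)$ and $\widehat\sigma_n\to\sigma$ in probability.*

*(ii) Under the conditions of Theorem 2, or whenever $\mathbb E\|X\|^2<\infty$, $\widehat a_n\to2$ in probability.*

*(iii) Under the conditions of Theorem 1 with $1/2<\alpha<2$,*
$$\widehat a_n-\alpha=O_{\mathbb P}\big(k^{-1/2}+\Delta(2k/n)\big),\qquad\Delta(p)=\sup_{p'\le p}\|\mu_{p'}/p'-m\|_{BL},$$
*where $\|\cdot\|_{BL}$ is the bounded Lipschitz norm.*

For nondegenerate $\sigma$ and all $\alpha\ge1/2$, $1/\widehat a_n$ is thus consistent for the extrapolation exponent $1/\min(2,\alpha)$. One need not decide beforehand whether the variance is finite. We do not study the limiting distribution of $\widehat a_n$.

## 3 Illustrations

**Spherical distributions.** Here $\mu_p$ is a multiple of the uniform distribution. By Theorem 1, the ratio $\mathbb P(X\notin\mathcal R_\lambda)/(1-\lambda)$ has a positive finite limit if and only if $V$ is regularly varying with index $-\alpha\in(-2,0]$.

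For $d=3$, the average of $1+\langle s(tw-u),u\rangle$ over $w\in S$ is $t^2/3$ for $t\le1$ and $1-2/(3t)$ for $t\ge1$. Lemma 1 then gives $K_\alpha\sigma=2/[(1+\alpha)(2-\alpha)]$, so that
$$\frac{\mathbb P(X\notin\mathcal R_\lambda)}{1-\lambda}\to\frac{(1+\alpha)(2-\alpha)}2.$$

| $\alpha$ | 0 | 0.5 | 1 | 1.3 | 1.5 | 1.7 | 1.9 |
|---|---|---|---|---|---|---|---|
| Limit | 1 | 1.125 | 1 | 0.805 | 0.625 | 0.405 | 0.145 |

**Tail index one.** Since $K_1(u,w)=1+\langle u,w\rangle$, we have $m=\sigma$ whenever $\alpha=1$, $\sigma$ is nondegenerate and $\int w\,\sigma(dw)=0$. The regions then have their nominal exceedance probability asymptotically. This covers all elliptical Cauchy distributions.

**Independent coordinates.** Let the coordinates be independent, identically distributed and symmetric, with tail index $\alpha\in(0,2)$. Then $\sigma$ is uniform on the $2d$ signed basis vectors, and
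$$\frac{\mathbb P(X\notin\mathcal R_\lambda)}{1-\lambda}\to\frac{d}{1+(d-1)\,\pi^{-1/2}\,\Gamma(1-\alpha/2)\,\Gamma((1+\alpha)/2)}.$$
The dependence on $\alpha$ disappears exactly when $d=1$.

**Degenerate limits.** Let $X$ be uniform on the unit ball with probability $1/2$, and equal to $\xi e$ otherwise. Here $e\in S$, and $\xi$ is continuous and symmetric with $t^2\mathbb P(\xi>t)\to\infty$. Then $D(\pm te)=\mathbb P(\xi>t)+O(t^{-2})$. Hence $\mu_p/p\to(\delta_e+\delta_{-e})/2$, whether or not $\xi$ is regularly varying.

## 4 Proofs

Paragraph 4.1 studies the kernel $K_\alpha$, and Paragraph 4.2 the scaling limits of the depth. Theorems 1, 2 and 3 are proved in Paragraphs 4.3, 4.4 and 4.5.

### 4.1 Preliminary results

For $t\ge0$, $u,w\in S$ and $c=\langle u,w\rangle$, let $\kappa(t;u,w)=1+\langle s(tw-u),u\rangle$.

**Lemma 1.** *(i) We have $0\le\kappa\le2\min(1,t^2)$. The ratio $\kappa/\min(1,t^2)$ extends to $[0,\infty]\times S\times S$, with value $(1-c^2)/2$ at $t=0$ and $1+c$ at $t=\infty$. The extension is continuous except at the points $(1;u,u)$.*

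*(ii) The function $\kappa(\cdot;u,w)$ is nondecreasing. Its Stieltjes measure is $\gamma_{u,u}=2\delta_1$ if $w=u$, and otherwise*
$$\gamma_{u,w}(dz)=(1-c^2)\,z\,(1-2cz+z^2)^{-3/2}dz.$$

*(iii) For $\alpha\in[0,2)$,*
$$K_\alpha(u,w)=\int z^{-\alpha}\gamma_{u,w}(dz)=\int\cosh\big((\alpha-\tfrac12)\log z\big)\,z^{-1/2}\gamma_{u,w}(dz).\tag{2}$$
*This kernel is symmetric and Lipschitz on $S\times S$, and it vanishes only when $w=-u$. It is jointly continuous in $(\alpha,u,w)$ for $\alpha\in(0,2)$. If $w\ne\pm u$, the integrals in (2) are infinite for $\alpha\ge2$.*

**Proof of Lemma 1.** Put $E=1-2ct+t^2$. For $tw\ne u$,
$$\kappa=\tfrac12\|s(u-tw)-u\|^2=1+(tc-1)E^{-1/2}.$$
The first expression and the inequality $\|s(x)-s(y)\|\le2\|x-y\|/\|y\|$ give the bound in (i). The second gives the rest of (i) by a Taylor expansion, and (ii) by differentiation.

For $u\ne w$ we have $z^{-1/2}\gamma_{u,w}(dz)=(1-c^2)(z+z^{-1}-2c)^{-3/2}dz/z$. This measure, like $2\delta_1$, is invariant under $z\mapsto1/z$, which proves (2). Next, $K_0=1+c$, and $K_\alpha=\alpha\int_0^\infty\kappa\,t^{-\alpha-1}dt$ for $\alpha>0$. Joint continuity follows by dominated convergence.

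For the Lipschitz property, write $c=\cos\theta$ with $0<\theta<\pi$. Then $E=(t-c)^2+\sin^2\theta\ge(1-t)^2$, and
$$|\partial_\theta\kappa|=t^2|t-c|\,E^{-3/2}\sin\theta\le t^2E^{-1}\sin\theta.$$
Since $\int E^{-1}\sin\theta\,dt\le\pi$, splitting at $t=1/2$ and $t=2$ shows that $\int|\partial_\theta\kappa|\,t^{-\alpha-1}dt$ is bounded in $\theta$ for $0<\alpha<2$. The remaining claims follow from (ii). ∎

**Lemma 2.** *Let $m$ be a finite measure on $S$ and $\alpha\in[0,2)$.*

*(i) For any positive continuous function $j$,*
$$\min_S K_\alpha(jm)/j\le\rho_\alpha(m)\le\max_S K_\alpha(jm)/j.$$

*(ii) If $m$ is nondegenerate, the equation $K_\alpha(Jm)=\rho_\alpha(m)J$ has a positive continuous solution. Every continuous solution is a multiple of it.*

*(iii) The map $\alpha\mapsto\rho_\alpha(m)$ is convex, and is continuous and nondecreasing on $[1/2,2)$. If $m$ is nondegenerate, it increases strictly to infinity on this interval. Finally, $K_\alpha=K_{1-\alpha}$ for $\alpha\in[0,1]$.*

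**Proof of Lemma 2.** The upper bound in (i) is Schur's test. The lower bound follows from the Rayleigh quotient at $j$.

(ii) The operator is compact and self-adjoint, with a nonnegative kernel. Its norm, which is positive, is therefore an eigenvalue with a nonnegative eigenfunction $f$. The function $J=K_\alpha(fm)/\rho_\alpha(m)$ is a continuous version of $f$.

If $J(u)=0$, then $fm$ is a nonzero measure concentrated at $-u$. In that case $J>0$ away from $u$, and $Jm=fm$ forces $m$ to be concentrated on $\{u,-u\}$. Hence $J>0$. If $j$ is another continuous solution, then $j-(\min j/J)J$ is a nonnegative solution with a zero. By the same argument it vanishes $m$-almost everywhere, and then everywhere by the equation.

(iii) The norm is the supremum of the Rayleigh quotients of nonnegative functions. Convexity, monotonicity and symmetry thus follow from (2), and continuity follows from convexity. If $m$ is nondegenerate, the set $\{w\ne\pm u\}$ has positive $m\otimes m$ measure. On this set $K_\alpha$ increases strictly to infinity as $\alpha$ runs through $[1/2,2)$. Testing with the positive eigenfunction gives strict monotonicity, and testing with a constant gives the divergence. ∎

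### 4.2 Auxiliary results on the depth at infinity

Let $\Pi_u$ be the orthogonal projection onto $u^\perp$. The set $N=\{u\in S:\mathbb E\|\Pi_uX\|^2<\infty\}$ is empty, an antipodal pair, or $S$. Translating $X$ does not change $\mu_p$. Nor does it affect the property $X\in RV(\alpha,\sigma)$, since regular variation gives $V(r+b)\sim V(r)$. We may therefore assume from now on that
$$\mathbb E\,\Pi_uX=0\quad\text{for all }u\in N.\tag{3}$$
Write $X=R\Theta$ with $R=\|X\|$ and $\Theta\in S$, and define
$$G(r,u)=1-\langle F(ru),u\rangle=\mathbb E\,\kappa(R/r;u,\Theta),$$
$$H(r)=\mathbb E\min(1,R^2/r^2)=\int_0^12tV(rt)\,dt.$$
By Lemma 1, $G$ is nonincreasing in $r$, and $D(ru)\le G(r,u)\le2H(r)\to0$.

**Lemma 3.** *As $r\to\infty$, $F(ru)\to u$ and $D(ru)/G(r,u)\to1$, uniformly in $u\in S$. Moreover, $\inf_x(1+\|x\|^2)D(x)>0$.*

**Proof of Lemma 3.** The first limit follows from $G\le2H$ and $\|F\|\le1$.

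For the second, let $r_n\to\infty$ and $u_n\to u$. Put $G_n=G(r_n,u_n)$ and $Z_n=\Pi_{u_n}s(r_nu_n-X)$. Since $1-x^2\le2(1-x)$, we have $\mathbb E\|Z_n\|^2\le2G_n$. Also $r_nZ_n\to-\Pi_uX$, boundedly on each event $\{R\le L\}$. By Fatou's lemma,
$$\liminf2r_n^2G_n\ge v^2:=\mathbb E\|\Pi_uX\|^2\in(0,\infty].\tag{4}$$
Using the Cauchy–Schwarz inequality on $\{R>L\}$, we obtain
$$\limsup\frac{\|\mathbb EZ_n\|}{\sqrt{2G_n}}\le\frac{\|\mathbb E(\Pi_uX;R\le L)\|}{v}+\mathbb P(R>L)^{1/2}.$$
The first term is zero if $v=\infty$. Otherwise it tends to zero as $L\to\infty$, by (3). Thus
$$\|F(r_nu_n)\|^2=(1-G_n)^2+\|\mathbb EZ_n\|^2=1-2G_n+o(G_n),$$
which proves the second limit.

In view of (4), it remains to bound $D$ from below on bounded sets. Suppose that $x_n\to x$ and $F(x_n)\to u\in S$. Fatou's lemma, applied to $1-\langle s(x_n-X),u\rangle$, gives $s(x-X)=u$ almost surely on $\{X\ne x\}$. Then $X$ lies on a line, a contradiction. ∎

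Let $\psi$ be regularly varying at $0$ with index $\beta>0$. For a positive random variable $W$ and a random direction $\Phi$, write $(W,\Phi)\sim(\psi,m)$ if
$$\mathbb P(W\le p,\Phi\in\cdot)/\psi(p)\to m\quad\text{as }p\downarrow0.$$

**Lemma 4.** *Assume that $(W,\Phi)\sim(\psi,m)$.*

*(i) Let $p_n\to0$ be positive, and let measurable functions $g_n$ converge uniformly on $S$ to a continuous $g\ge0$. Then*
$$\mathbb P(W\le p_ng_n(\Phi),\Phi\in\cdot)/\psi(p_n)\to g^\beta m.$$
*The same holds with a strict inequality.*

*(ii) Let $h$ be positive and continuous, and let $(W',\Phi')$ be another pair. Suppose that for each $\varepsilon>0$ there is $\delta>0$ such that, on $\{\min(W,W')\le\delta\}$,*
$$|W'/(h(\Phi)W)-1|\le\varepsilon\quad\text{and}\quad\|\Phi'-\Phi\|\le\varepsilon.$$
*Then $(W',\Phi')\sim(\psi,h^{-\beta}m)$.*

**Proof of Lemma 4.** For a constant $b>0$, a continuous $\varphi\ge0$ and an $m$-continuity set $B$,
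$$\mathbb E(\varphi(\Phi);W\le bp_n,\Phi\in B)/\psi(p_n)\to b^\beta\int_B\varphi\,dm.$$
Partition $S$ into finitely many continuity sets on which $g$ oscillates by at most $\varepsilon$. On each of them, $g_n$ eventually lies strictly between $\inf g-\varepsilon$ and $\sup g+\varepsilon$. Summing the resulting bounds and letting $\varepsilon\to0$ proves (i).

For (ii) and small $p$, the event $\{W'\le p\}$ lies between the two events $\{(1\pm\varepsilon)h(\Phi)W\le p\}$. Apply (i) and the uniform continuity of test functions. ∎

Put $T=G(R,\Theta)$, with $T=1$ if $X=0$. By Lemmas 3 and 4(ii),
$$\mu_p/\psi(p)\to m\quad\Longleftrightarrow\quad(T,\Theta)\sim(\psi,m).\tag{5}$$
Since $G$ is monotone, for large $r$ we have
$$\{T<G(r,\Theta)\}\subset\{R>r\}\subset\{T\le G(r,\Theta)\}.$$
Hence, when (5) holds, Lemma 4(i) gives the following implication for $r_n\to\infty$, $p_n\to0$ and continuous $g$:
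$$\frac{G(r_n,\cdot)}{p_n}\to g\ \text{ uniformly}\quad\Longrightarrow\quad\frac{\mathbb P(R>r_n,\Theta\in\cdot)}{\psi(p_n)}\to g^\beta m.\tag{6}$$

We now introduce the scaling limits. On the compact space $[0,\infty]\times S$, consider the probability measures
$$\eta_r(dy,dw)=\min(1,y^2)\,\mathbb P(R/r\in dy,\Theta\in dw)/H(r).$$
Call a sequence $r_n\to\infty$ *admissible* if $\eta_{r_n}$ has a limit $\eta$. Every sequence tending to infinity has an admissible subsequence. To an admissible sequence we attach
$$\Sigma=\int_{\{y=0\}}ww'\,d\eta,\qquad\nu=\frac{\eta}{\min(1,y^2)}\ \text{ on }(0,\infty]\times S,\qquad\nu_t=\nu((t,\infty]\times\cdot),$$
and the function
$$g(t,u)=t^{-2}A_\Sigma(u)+\int\gamma_{u,w}\big((0,y/t)\big)\,\nu(dy,dw),\qquad t>0,\ u\in S.$$
Since $\eta$ has mass one,
$$\operatorname{tr}\Sigma+\int_0^12t\,\nu_t(S)\,dt=1.\tag{7}$$
Finally, for a finite measure $m$ on $S$, let
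$$\mathcal K_mf(t,u)=\int_S\int_0^\infty f(tz,w)\,\gamma_{u,w}(dz)\,m(dw).$$

**Lemma 5.** *Along an admissible sequence, the following hold.*

*(i) The function $g(\cdot,u)$ is finite, nonincreasing and right-continuous, and $g(t-,u)-g(t,u)=2\nu(\{(t,u)\})$.*

*(ii) On any compact subset of $(0,\infty)\times S$ containing no atom of $\nu$, the function $g$ is continuous and $G(r_nt,u)/H(r_n)\to g(t,u)$ uniformly.*

*(iii) If $\nu(\{t\}\times S)=0$, then $\mathbb P(R>r_nt,\Theta\in\cdot)/H(r_n)\to\nu_t$.*

*(iv) Suppose that $\nu_t=f(t,\cdot)m$ for all $t$, where $f$ is nonincreasing and right-continuous in $t$. Then $g=t^{-2}A_\Sigma+\mathcal K_mf$.*

**Proof of Lemma 5.** Part (i) follows from Lemma 1 and dominated convergence. Part (iii) follows from the convergence of $\eta_{r_n}$.

For (ii), let $(t_n,u_n)\to(t,u)$, where $(t,u)$ is not an atom. Write
$$\frac{G(r_nt_n,u_n)}{H(r_n)}=\int\frac{\kappa(y/t_n;u_n,w)}{\min(1,y^2)}\,\eta_{r_n}(dy,dw).$$
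By Lemma 1(i), the integrands are uniformly bounded and converge continuously at every $(y,w)\ne(t,u)$. The integrals thus converge to $g(t,u)$. Continuous convergence on a compact set implies uniform convergence and continuity of the limit.

For (iv), write $\nu(dy,dw)=\nu^w(dy)m(dw)$ with $\nu^w((t,\infty])=f(t,w)$, and apply Tonelli's theorem. ∎

### 4.3 Proof of Theorem 1

The converse rests on the following maximum principle.

**Lemma 6.** *Let $m$ be nondegenerate. Let $f\ge0$ be measurable on $(0,\infty)\times S$ with $f=\mathcal K_mf$. If $f$ vanishes at one point, then $f=0$ almost everywhere for $dt\otimes m$. If $f$ is also continuous, then $f\equiv0$.*

**Proof of Lemma 6.** For $w\ne\pm u$, the measure $\gamma_{u,w}$ has a positive density. Hence $f(t_0,u_0)=0$ implies that $f=0$ almost everywhere on $(0,\infty)\times(S\setminus\{\pm u_0\})$. This set is not null, so $f$ has a zero $(t_1,u_1)$ with $u_1\ne\pm u_0$. Repeating the argument at that zero proves the first claim. If $f$ is continuous, it vanishes on $(0,\infty)\times\operatorname{supp}m$, and then $f=\mathcal K_mf=0$. ∎

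**Proof of Theorem 1, (ii)⇒(i).** Karamata's theorem gives $V(r)/H(r)\to1-\alpha/2$. Along any admissible sequence we therefore have $\nu_t=(1-\alpha/2)t^{-\alpha}\sigma$, and (7) gives $\Sigma=0$. By Lemma 5(ii) and (iv),
$$G(r,u)/V(r)\to J(u):=K_\alpha\sigma(u)>0\quad\text{uniformly in }u.$$
Let $r_p=\inf\{r:V(r)\le p\}$. Then $\{V(R)\le p\}=\{R\ge r_p\}$ and $V(r_p)\le p\le V(r_p-)$. Since $V(r-)\sim V(r)$, it follows that $(V(R),\Theta)\sim(\psi,\sigma)$ with $\psi(p)=p$. Lemma 4(ii) and (5) now give $\mu_p/p\to m=\sigma/J$, which is nondegenerate. Finally $J=K_\alpha(Jm)$, so (1) and the uniqueness of $J$ follow from Lemma 2.

**Proof of Theorem 1, (i)⇒(ii).** Here (5) holds with $\psi(p)=p$.

*Step 1: every scaling limit is a positive continuous solution of $g=\mathcal K_mg$.* Fix an admissible sequence. Apply (6) at the radii $r_nt$, with $p_n=H(r_n)$. Together with Lemma 5(ii) and (iii), this gives
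$$\nu_t=g(t,\cdot)\,m\tag{8}$$
for all but countably many $t$. By right-continuity, (8) holds for all $t>0$.

If $\Sigma\ne0$, then $A_\Sigma$ vanishes at most on an antipodal pair, so $\int A_\Sigma\,dm>0$. By (8), $\nu_t(S)\ge t^{-2}\int A_\Sigma\,dm$, which contradicts (7). Thus $\Sigma=0$, and (7) shows that $\nu\ne0$. Lemma 5(iv) gives $g=\mathcal K_mg$. By Lemma 6 and (8), $g$ is positive everywhere.

In the integral $\mathcal K_mg(t,u)$, the point $w=u$ contributes $2m(\{u\})g(t,u)$, and the set $\{w\ne\pm u\}$ contributes a positive amount. Hence $2m(\{u\})<1$. On the other hand, Lemma 5(i) and (8) give
$$\nu(\{(t,u)\})=m(\{u\})\,[g(t-,u)-g(t,u)]=2m(\{u\})\,\nu(\{(t,u)\}).$$
So $\nu$ has no atom in $(0,\infty)\times S$. By Lemma 5(ii), $g$ is continuous and the convergence to $g$ is locally uniform.

*Step 2: the extreme rates of decay solve the eigenvalue equation.* Fix $h>1$ and let
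$$\theta=\limsup_{r\to\infty}\ \sup_{u\in S}\frac{G(hr,u)}{G(r,u)}\le1.$$
Choose an admissible sequence, and directions $u_n\to u_0$, along which this upper limit is attained. The corresponding $g$ satisfies $g(ht,u)\le\theta g(t,u)$ everywhere, with equality at $(1,u_0)$. In particular $\theta>0$.

Since $\mathcal K_m$ commutes with dilations in $t$, Lemma 6 applies to $\theta g(t,u)-g(ht,u)$. This function therefore vanishes identically. Write $\theta=h^{-a}$ with $a\ge0$, so that $t^ag(t,u)$ is invariant under $t\mapsto ht$. Put $j(u)=\int_1^ht^{a-1}g(t,u)\,dt$. By this invariance and Tonelli's theorem,
$$j(u)=\int_S\Big(\int z^{-a}\gamma_{u,w}(dz)\Big)j(w)\,m(dw).$$
As $j$ is finite, positive and continuous, Lemma 1(iii) forces $a<2$, and Lemma 2(i) gives $\rho_a(m)=1$. The same argument, with the sign of the difference reversed, applies to the lower limit of the infimum over $u$.

The equation $\rho_a(m)=1$ thus has a root in $[0,2)$. Let $a_-\le a_+$ be its smallest and largest roots. By Lemma 2(iii), either $a_-=a_+$ or $a_-=1-a_+$. In both cases $K_{a_-}=K_{a_+}$, and we denote by $J$ the positive eigenfunction with $\int J\,dm=1$. The two extreme rates bound every scaling limit:
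$$h^{-a_+}\le\frac{g(ht,u)}{g(t,u)}\le h^{-a_-}\quad\text{for all }h>1,\ t>0,\ u\in S.\tag{9}$$

*Step 3: classification of the scaling limits.* We claim that
$$g(t,u)=\big(b_-t^{-a_-}+b_+t^{-a_+}\big)J(u)\quad\text{for some }b_-,b_+\ge0.\tag{10}$$
If $a_-=a_+$, this follows from (9) and Lemma 2(ii).

Suppose that $a_-<a_+$. By (9), $t^{a_-}g(t,u)$ decreases to a bounded limit $j_-(u)$ as $t\to\infty$. Dominated convergence in $g=\mathcal K_mg$ gives $j_-=K_{a_-}(j_-m)$. So $j_-$ is continuous and equals $b_-J$ for some $b_-\ge0$. The convergence is uniform by Dini's theorem. Likewise, $t^{a_+}g(t,u)$ decreases uniformly to some $b_+J(u)$ as $t\downarrow0$.

The functions $e_\pm(t,u)=t^{-a_\pm}J(u)$ are fixed by $\mathcal K_m$. The continuous function
$$\varphi=\frac{g-b_-e_--b_+e_+}{e_-+e_+}$$
tends to zero as $t\to0$ and as $t\to\infty$, uniformly in $u$. If $\varphi\not\equiv0$, it attains a positive maximum or a negative minimum, say $L$. Lemma 6, applied to $\pm(L-\varphi)(e_-+e_+)$, then gives $\varphi\equiv L$, which is impossible. This proves (10).

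*Step 4: the tail cannot oscillate between the two roots.* By (8), (10) and Lemma 5(iii), $\mathbb P(\Theta\in\cdot\mid R>r)$ converges to the nondegenerate measure $\sigma=Jm$. Moreover, along each admissible sequence there is $b\in[0,1]$ such that
$$V(r_nt)/V(r_n)\to v_b(t):=b\,t^{-a_-}+(1-b)\,t^{-a_+}.$$
By monotonicity, this convergence is locally uniform in $t$. If $a_-=a_+$, the proof is complete.

Otherwise, let $\Lambda(r)=V(2r)/V(r)$. Its limit points lie in $[2^{-a_+},2^{-a_-}]$. Fix $\ell$ in the interior of this interval. We claim that, for all large $r$,
$$\Lambda(r)\ge\ell\quad\Longrightarrow\quad\Lambda(tr)\ge\ell\ \text{ for all }t\in[2,4].\tag{11}$$
If not, passing to an admissible sequence gives $b\in[0,1]$ and $t\in[2,4]$ with
$$v_b(2)\ge\ell\ge v_b(2t)/v_b(t).$$
The first inequality excludes $b=0$ and the second excludes $b=1$. For $0<b<1$, the ratio $v_b(2t)/v_b(t)$ is strictly increasing in $t$ and equals $v_b(2)$ at $t=1$. This is again a contradiction, so (11) holds.

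By iteration, (11) extends to all $t\ge2$. Thus, for every such $\ell$, either $\liminf\Lambda\ge\ell$ or $\limsup\Lambda\le\ell$. It follows that $\Lambda$ converges. Then $b$ is the same for all admissible sequences, and $v_b(2t)/v_b(t)$ is constant in $t$. Hence $b\in\{0,1\}$, and $V$ is regularly varying with index $-a_+$ or $-a_-$. ∎

**Proof of Corollary 1.** Necessity, and the claims on what $m$ determines, follow from (1) and Lemma 2. Conversely, let $\rho_{1/2}(m)\le1$. By Lemma 2(iii), the equation $\rho_\alpha(m)=1$ has a root. For any root $\alpha\in[0,2)$, let $J$ be the normalized eigenfunction and put $\sigma=Jm$. Take $X=R\Theta$, where $\Theta$ has law $\sigma$ and $R$ is independent with a regularly varying tail of index $-\alpha$. Then $K_\alpha\sigma=J$, so the limit in Theorem 1 is $m$. ∎

### 4.4 Proof of Theorem 2

Let
$$M(r)=\mathbb E\big(\Theta\Theta'\min(R^2,r^2)\big)=\int_0^r2t\,\mathbb E(\Theta\Theta';R>t)\,dt,$$
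$$\Sigma(r)=\frac{M(r)}{\operatorname{tr}M(r)}=\int ww'\,d\eta_r.$$
Suppose that $V=o(H)$. Since $H(rt)\le\max(1,t^{-2})H(r)$, every admissible sequence then has $\nu=0$. Along such a sequence, $\Sigma(r_n)\to\Sigma$, $\operatorname{tr}\Sigma=1$, and for each $t>0$,
$$H(r_nt)/H(r_n)\to t^{-2},\qquad G(r_nt,\cdot)/H(r_n)\to t^{-2}A_\Sigma\ \text{ uniformly.}\tag{12}$$

**Proof of Theorem 2, (ii)⇒(i).** By Fatou's lemma,
$$\liminf H(r)/V(r)\ge\int_0^12t^{1-\alpha}dt=\infty,$$
so (12) applies. If $\mathbb ER^2<\infty$, then $X$ is centered by (3), and $\Sigma(r)$ tends to its covariance matrix divided by its trace. Otherwise $\Sigma(r)\to\int ww'\sigma(dw)$. In both cases the limit $\Sigma$ has rank at least two. Hence $G(r,\cdot)/H(r)\to A_\Sigma>0$ uniformly.

The function $H$ is continuous, eventually strictly decreasing, and regularly varying with index $-2$. Therefore $(H(R),\Theta)\sim(\psi,\sigma)$ with $\psi=V\circ H^{-1}$, where we set $H(0)=1$. This $\psi$ has index $\alpha/2$ at zero and is $o(p)$. Lemma 4(ii) and (5) give
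$$\mu_p/\psi(p)\to A_\Sigma^{-\alpha/2}\sigma.$$
This proves (i) and the stated formulas.

**Proof of Theorem 2, (i)⇒(ii).** Now (5) holds with $\psi(p)=|\mu_p|$, and $\beta\ge1$ because $\psi(p)=o(p)$. We have
$$V(r)\le\mathbb P(T\le2H(r))=o(H(r)).$$
Along an admissible sequence, (12) and (6) therefore yield
$$\frac{\mathbb P(R>r_nt,\Theta\in\cdot)}{\psi(H(r_n))}\to t^{-2\beta}A_\Sigma^\beta\,m.\tag{13}$$
The limit is nonzero because $m$ is nondegenerate. So $V$ is regularly varying with index $-2\beta$. If $\mathbb ER^2<\infty$, then $\Sigma$ does not depend on the sequence and $A_\Sigma>0$, and (ii) follows.

Assume that $\mathbb ER^2=\infty$. Then $\beta=1$ and $\operatorname{tr}M(r)\to\infty$. It remains to show that $A_\Sigma m$, once normalized, is nondegenerate and does not depend on the sequence.

Let $\mathcal L$ be the operator on $L^2(m)$ with kernel $(1-\langle u,w\rangle^2)/2$. Its quadratic form is
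$$\frac12\Big(\int f\,dm\Big)^2-\frac12\Big\|\int ww'f(w)\,m(dw)\Big\|_{\mathrm{Frobenius}}^2.$$
This form is nonpositive on a hyperplane and positive at $f=1$. So $\mathcal L$ has exactly one positive eigenvalue $\rho$, and it is simple. As the kernel is nonnegative, there is a corresponding unit eigenfunction $J\ge0$. The measure $Jm$ is nondegenerate, since otherwise the form would vanish at $J$. The continuous version $\mathcal LJ/\rho$ of $J$ is therefore positive on $S$.

Consider the locally absolutely continuous curve $a_r=A_{M(r)}$ in $L^2(m)$. Since (13) holds along all admissible sequences, for almost all large $r$ we have
$$\dot a_r=\omega(r)\big\{\mathcal La_r+o(\operatorname{tr}M(r))\big\},\qquad\omega(r)=\frac{2r\,\psi(H(r))}{\operatorname{tr}M(r)}>0.$$
Decompose $a_r=x_rJ+y_r$ with $y_r$ orthogonal to $J$. The integral $\int A_\Sigma J\,dm$ is bounded away from zero on positive semidefinite matrices of trace one. Hence $\operatorname{tr}M(r)=O(x_r)$ and $x_r\to\infty$. As $\mathcal L$ is nonpositive on the orthogonal complement of $J$,
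$$\dot x_r=\omega(r)\,x_r\,(\rho+o(1)),\qquad\frac d{dr}\sqrt{1+\|y_r\|_{L^2(m)}^2}\le o\big(\omega(r)x_r\big)=o(\dot x_r).$$
Integration gives $\|y_r\|_{L^2(m)}=o(x_r)$. Thus $A_\Sigma m$ is proportional to $Jm$ along every admissible sequence, and (13) proves (ii). ∎

**Proof of Corollary 2.** We have $s(Y)=s(F(X))$ and $\{\|Y\|\ge t\}=\{D(X)\le1/(1+t)\}$. Under regular variation, strict and weak inequalities give equivalent probabilities. The condition on $Y$ is therefore statement (i) of Theorem 1 if the limit of $t\,\mathbb P(\|Y\|>t)$ is positive, and statement (i) of Theorem 2 if it is zero. ∎

### 4.5 Proof of Theorem 3

**Proof of Proposition 1.** We use the classical representation of $s$ as an average over random projections. Put $p=k/n$. For $z\in\mathbb R^d$, let $P^z$ and $P_n^z$ be the true and empirical laws of $\langle z,X\rangle$, and set
$$W(z)=\sup_B\frac{|P_n^z(B)-P^z(B)|}{(p+P^z(B))^{3/4}},$$
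where $B$ runs through the open and closed half-lines.

Let $U_n$ be the uniform empirical distribution function. Apply Doob's inequality to the martingale $(U_n(t)-t)/(1-t)$, then Rosenthal's inequality, and use symmetry beyond $t=1/2$. This gives
$$\Big\|\sup_{t\le b}|U_n(t)-t|\Big\|_{L^8}\le C_1\sqrt{b/n}\quad\text{for }1/n\le b\le1.$$
By the quantile transformation and a summation over $b=\min(1,2^ip)$, $i\ge0$, we get $\|W(z)\|_{L^8}\le C_2\,p^{1/4}k^{-1/2}$ for every $z$. The constants are absolute.

Let $Z$ be an independent standard Gaussian vector. For $u\in S$, the weight $\zeta_u=\sqrt{\pi/2}\,|\langle Z,u\rangle|$ has mean one and second moment $\pi/2$. Since $s(y)=\sqrt{\pi/2}\,\mathbb E_Z(Z\operatorname{sign}\langle Z,y\rangle)$,
$$\delta(x,u):=1-\langle F(x),u\rangle=\mathbb E_Z(\zeta_u\tau),\qquad\tau=P^Z(B)+P^Z(\bar B).$$
Here $B$ is the open half-line issued from $\langle Z,x\rangle$ in the direction $\operatorname{sign}\langle Z,u\rangle$, and $\bar B$ is its closure. The same formula holds for the empirical version $\delta_n$. Hölder's inequality gives
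$$|\delta_n-\delta|\le2\,\mathbb E_Z\big(\zeta_uW(Z)(p+\tau)^{3/4}\big)\le2\big(\mathbb E_Z\,\zeta_uW(Z)^4\big)^{1/4}(p+\delta)^{3/4}.$$
By the Cauchy–Schwarz inequality, it follows that
$$|\delta_n-\delta|\le\Xi_k\,(p+\delta),\qquad\Xi_k=3p^{-1/4}\big(\mathbb E_ZW(Z)^8\big)^{1/8}.$$
The variable $\Xi_k$ does not depend on $(x,u)$, and $\mathbb E\,\Xi_k\le3C_2/\sqrt k$.

Now $D=\min_u\delta$ and $D_n=\min_u\delta_n$, which gives the first claim (the lower bound on $D_n$ is trivial if $\Xi_k>1$). For the second claim, take $k=n$ and use $\delta\le2$. ∎

**Proof of Theorem 3.** If $\mathbb ER^2<\infty$, Lemma 3 gives $|\mu_p|\le\mathbb P(1+R^2\ge c/p)=o(p)$ for some $c>0$. In case (ii) we therefore set $m=0$. Then $\Delta(p)\to0$ in all cases. Put $p=k/n$ and $\varepsilon_n=k^{-1/2}+\Delta(2p)$.

Fix $L>0$ and let $p_\pm=p(1\pm3L/\sqrt k)$. By Proposition 1, for large $n$ and with probability at least $1-2C/L$,
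$$\{D\le p_-\}\subset\{D_n\le p\}\subset\{D\le p_+\},$$
and $\|s(F_n)-s(F)\|\le12L/\sqrt n$ on $\{D\le p_+\}$. Define
$$m_n^\pm=\frac1k\sum_{i=1}^n\mathbb 1_{\{D(X_i)\le p_\pm\}}\,\delta_{s(F(X_i))}.$$
On the above event, uniformly over nonnegative functions $\varphi$ with a given Lipschitz constant,
$$\int\varphi\,dm_n^--O_{\mathbb P}(n^{-1/2})\le\int\varphi\,d\widehat m_n\le\int\varphi\,dm_n^++O_{\mathbb P}(n^{-1/2}).\tag{14}$$
Also $\mathbb E\,m_n^\pm=\mu_{p_\pm}/p$ is within $O(\varepsilon_n)$ of $m$ in the bounded Lipschitz norm, and $\int\varphi\,dm_n^\pm$ has variance $O(1/k)$. Since $L$ is arbitrary, $\widehat m_n\to m$ in probability.

Fix $a\in[1/2,2)$. Let $j$ be the positive eigenfunction of Lemma 2(ii) for $K_a$ and $m$, or $j=1$ if $m=0$. By Lemma 1, $\varphi_u(w)=K_a(u,w)j(w)$ is Lipschitz in $(u,w)$. Given the sample, the Rademacher symmetrization of $u\mapsto k\int\varphi_u\,dm_n^\pm$ is sub-Gaussian for a constant multiple of the metric $\sqrt{k\,m_n^\pm(S)}\,\|u-u'\|$. Symmetrization and Dudley's entropy bound (van der Vaart and Wellner, 1996, Lemma 2.3.1 and Corollary 2.2.8) thus give
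$$\mathbb E\sup_{u\in S}\Big|\int\varphi_u\,d(m_n^\pm-\mathbb E\,m_n^\pm)\Big|=O(k^{-1/2}).$$
With (14), this shows that $\sup_S|K_a(j\widehat m_n)-\rho_a(m)j|=O_{\mathbb P}(\varepsilon_n)$. By Lemma 2(i),
$$\rho_a(\widehat m_n)=\rho_a(m)+O_{\mathbb P}(\varepsilon_n).\tag{15}$$
The limits of $\widehat a_n$ in (i) and (ii) follow from (15) and Lemma 2(iii).

In case (i), the same facts give $\widehat\rho_n:=\rho_{\widehat a_n}(\widehat m_n)\to1$ in probability. By construction,
$$\widehat\rho_n\,\widehat\sigma_n=(K_{\widehat a_n}\widehat\sigma_n)\,\widehat m_n.$$
Pass to a subsequence along which $\widehat\rho_n$, $\widehat a_n$ and $\widehat m_n$ converge almost surely. Any limit point $\sigma'$ of $\widehat\sigma_n$ then satisfies $\sigma'=(K_\alpha\sigma')m$, because $K_{\max(\alpha,1-\alpha)}=K_\alpha$. By Lemma 2(ii), $K_\alpha\sigma'$ is a multiple of $J$, so $\sigma'=\sigma$.

For (iii), choose $1/2<a_0<a_1<\alpha$. With probability tending to one, $\widehat a_n\in(a_1,2)$ and $\widehat\rho_n=1$. Also with probability tending to one, the slope of $a\mapsto\rho_a(\widehat m_n)$ between $a_0$ and $a_1$ exceeds a fixed $c>0$. Convexity then gives
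$$c\,|\widehat a_n-\alpha|\le|1-\rho_\alpha(\widehat m_n)|,$$
and the right-hand side is $O_{\mathbb P}(\varepsilon_n)$ by (1) and (15). ∎

## References

Bingham, N.H., Goldie, C.M., Teugels, J.L. (1987) *Regular Variation*, Cambridge University Press.

Cai, J.-J., Einmahl, J.H.J., de Haan, L. (2011) Estimation of extreme risk regions under multivariate regular variation, *The Annals of Statistics* **39**: 1803–1826.

Chaudhuri, P. (1996) On a geometric notion of quantiles for multivariate data, *Journal of the American Statistical Association* **91**: 862–872.

Choquet, G., Deny, J. (1960) Sur l'équation de convolution $\mu=\mu*\sigma$, *Comptes Rendus de l'Académie des Sciences de Paris* **250**: 799–801.

Drasin, D., Shea, D.F. (1976) Convolution inequalities, regular variation and exceptional sets, *Journal d'Analyse Mathématique* **29**: 232–293.

Girard, S., Stupfler, G. (2015) Extreme geometric quantiles in a multivariate regular variation framework, *Extremes* **18**: 629–663.

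Girard, S., Stupfler, G. (2017) Intriguing properties of extreme geometric quantiles, *REVSTAT* **15**: 107–139.

Gnettner, F., Yeon, H., Kokoszka, P. (2026) Dimension-invariant uniform consistency of the empirical spatial distribution function and its associated spatial depth estimator, arXiv:2607.16092.

Hallin, M., Konen, D. (2024) Multivariate quantiles: geometric and measure-transportation-based contours, arXiv:2401.02499.

Jordan, G.S. (1974) Regularly varying functions and convolutions with real kernels, *Transactions of the American Mathematical Society* **194**: 177–194.

Kesten, H. (1973) Random difference equations and renewal theory for products of random matrices, *Acta Mathematica* **131**: 207–248.

Koltchinskii, V.I. (1997) M-estimation, convexity and quantiles, *The Annals of Statistics* **25**: 435–477.

Paindaveine, D., Virta, J. (2021) On the behavior of extreme $d$-dimensional spatial quantiles under minimal assumptions, in *Advances in Contemporary Statistics and Econometrics*, Springer; arXiv:2001.10877.

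Singha, S., Kratz, M., Vadlamani, S. (2023) Extremal behaviour and convergence rates for sample-based geometric quantiles and half space depths, arXiv:2306.10789.

Singha, S., Kratz, M., Vadlamani, S. (2026) Extreme geometric quantiles under minimal assumptions, with a connection to Tukey depth, arXiv:2603.04347.

van der Vaart, A.W., Wellner, J.A. (1996) *Weak Convergence and Empirical Processes*, Springer.

Vardi, Y., Zhang, C.-H. (2000) The multivariate $L_1$-median and associated data depth, *Proceedings of the National Academy of Sciences* **97**: 1423–1426.

Weissman, I. (1978) Estimation of parameters and large quantiles based on the $k$ largest observations, *Journal of the American Statistical Association* **73**: 812–815.
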